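# Worst-Case Rank Growth of Incremental Tensor-Train Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental tensor-train (TT) methods LR-iTT and TT-ICE have guaranteed accuracy, but their cost depends on the ranks that they generate. We study these ranks for order-$d$ snapshots of norm at most one and TT rank at most $s$ that lie in an $m$-dimensional space. Such data have an exact representation of rank $ms$. With per-core tolerance $\epsilon$ and no rounding, we prove that the computed ranks are $O(dms\log(1/\epsilon))$. For $\exp(-2^{d/2})\le\epsilon\le c/(md^2)$, this order is attained by LR-iTT with reduced enrichment (at a fixed selection parameter) for every $s\ge3$, and by TT-ICE for $s=3$. In the examples with $s=3$, storage is at least cubic in $d$, and TT-rounding with tolerance up to $\epsilon/5$ removes nothing. For doubly exponentially small $\epsilon$, multiples of a single rank-two tensor drive both methods from an empty basis to full rank. For LR-iTT with full enrichment and no rounding, the largest reduced dimension over all tolerances is exactly $\binom{d+m-1}{d}$.

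## 1. Introduction

Solutions of high-dimensional parametric problems are often compressible in two ways. Each snapshot may have a small TT rank $s$ [3], and the snapshots together may lie near a space of small dimension $m$. Shang, Guo and Peng [1] use both properties to build a reduced basis in TT format from streaming TT data. Their method sweeps through the $d$ cores and enlarges a core whenever its residual exceeds a tolerance $\epsilon$. The variant LR-iTT-F appends the whole residual space. The variant LR-iTT-R discards weak residual columns in order to keep the ranks small. Both are relatives of TT-ICE [2], which truncates the residual by an SVD. Further reduced models from streaming TT data are developed in [4].

All three methods reproduce each snapshot to within $\sqrt d\,\epsilon$. The cost estimates in [1] are linear in $d$ as long as the computed ranks stay bounded. These ranks, however, are outputs of the method. If the snapshots lie in an $m$-dimensional space, the data have TT ranks at most $ms$, and one would like the computed ranks to be comparable. The difficulty is that each core receives the projection of a snapshot onto the bases of the earlier modes. This projection changes during the stream, so one tensor can present many different directions to a later core.

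Poor compression by TT-ICE has been observed in experiments by Martínez Aguilar, Al Daas and Grigori [5]. Examples of rank inflation for a different class of methods, step-truncation integrators, appear in [6]. For greedy reduced bases without tensor structure, comparisons with Kolmogorov widths are well established [7]. We know of no earlier worst-case analysis of the ranks of LR-iTT or TT-ICE. Our upper bound adapts the determinant potential used in online row sampling [8]; the main work lies in the lower bounds.

Our results are the following, for snapshots of norm at most one and an initially empty basis.

- **An a priori rank bound.** Without rounding, all three methods have ranks $O(dms\log(1/\epsilon))$, whatever the length of the stream (Theorem 3.2).

- **Sharpness under reduced enrichment.** For $\exp(-2^{d/2})\le\epsilon\le c/(md^2)$, the bound is attained by LR-iTT-R for all $s\ge3$ and by TT-ICE for $s=3$ (Corollary 4.6). The constants depend only on the selection parameter of LR-iTT-R. The examples with $s=3$ survive rounding at tolerance $\epsilon/10$, the ratio used in the experiments of [1]. For doubly exponentially small $\epsilon$, both methods produce $2^{d-1}$ basis vectors from multiples of one rank-two tensor, whereas LR-iTT-F produces one (Theorem 4.4).

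- **The exact worst case under full enrichment.** Without rounding, LR-iTT-F produces at most $\binom{d+m-1}{d}$ basis vectors. Rank-one snapshots attain this number when $\epsilon$ is small enough (Theorem 5.2). For $m\ge3$ and $e^{-d}\le\epsilon\le1/(8d)$, LR-iTT-F attains the a priori bound up to a factor $O(\log\log(1/\epsilon))$ (Corollary 5.5).

Section 2 describes the methods, and Section 3 proves the upper bound. Sections 4 and 5 treat reduced and full enrichment. Section 6 concludes, and Appendix A contains the proof of the rounding lemma.

## 2. Tensor trains and incremental compression

Throughout, $\|\cdot\|$ is the Frobenius norm, logarithms are natural, $0<\epsilon\le1/2$, and arithmetic is exact.

### 2.1. The three methods

A snapshot $A^k\in\mathbb R^{n_1\times\cdots\times n_d}$ is given by TT cores with ranks at most $s$. Cores $2,\dots,d$ are right-orthogonal, and the first core carries the norm. The unfolding that separates the first $i$ modes from the others therefore factors as
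$$A^k_{\langle i\rangle}=X_iY_i^T,\qquad Y_i^TY_i=I,$$
where $X_i$ is the contraction of the first $i$ cores and has at most $s$ columns.

The first $i$ cores of the accumulated tensor $\psi$ span a space $L_i\subset\mathbb R^{n_1\cdots n_i}$ of dimension $r_i$. These spaces satisfy $L_i\subset L_{i-1}\otimes\mathbb R^{n_i}$, with $L_0=\mathbb R$. The last space $L_d$ is the reduced space. A superscript $k$ denotes the state after snapshot $k$, and $L_i^0=\{0\}$ for $i\ge1$.

For $i=1,\dots,d$ in turn, each method forms the residual
$$R_i=\big(P_{L^k_{i-1}}\otimes I-P_{L_i^{k-1}}\big)X_i,$$
where $P_L$ is the orthogonal projector onto $L$. Up to isometries, this is the residual in [1, Algorithm 3.1] and [2, Algorithm 3.1]. If $\|R_i\|\le\epsilon$, then $L_i$ is unchanged. Otherwise it is enlarged by one of the following rules.

- **LR-iTT-F** adds the span of all columns of $R_i$.
- **LR-iTT-R** has a parameter $\alpha\in(0,1]$. A column is *weak* if its norm is less than $\alpha$ times the largest column norm. Weak columns are discarded in increasing order of norm as long as their squared norms sum to at most $\epsilon^2$. The span of the other columns is added.
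- **TT-ICE** adds the fewest leading left singular vectors of $R_i$ that leave a remainder of norm at most $\epsilon$.

The three rules coincide on rank-one snapshots.

Let $\Pi_i^k$ be the orthogonal projector onto $L_i^k\otimes\mathbb R^{n_{i+1}\cdots n_d}$. Then $\Pi_i^{k-1}\preceq\Pi_i^k\preceq\Pi_{i-1}^k$, and the $k$-th slice of $\psi$ is $\Pi_d^kA^k$. Each mode leaves a residual of norm at most $\epsilon$, which gives the error bound of [1, 2]:
$$\|(I-\Pi_i^k)A^k\|^2=\sum_{l\le i}\|(\Pi^k_{l-1}-\Pi^k_l)A^k\|^2\le i\epsilon^2.\tag{2.1}$$

The algorithm of [1] may also apply TT-rounding with tolerance $\epsilon_{\rm tt}$ when a rank exceeds a trigger value. We use the standard convention [3]. At each of the $d$ interfaces of $\psi$, the discarded part has norm at most $\epsilon_{\rm tt}/\sqrt d$ for absolute rounding, or $\epsilon_{\rm tt}\|\psi\|/\sqrt d$ for relative rounding. No rounding is performed unless we say so.

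### 2.2. Operations on streams

The following operations let us extend examples with small $m$ and $s$.

**Lemma 2.1.** *Let $d\ge2$.*

1. *Place several streams on disjoint index ranges of the first mode, and process them consecutively. Then the ranks add, and every unfolding of $\psi$ is block diagonal.*
2. *Tensor each snapshot with the matrix $K^{-1/2}I_K$, merging its two indices into modes $1$ and $d$. This multiplies $s$ by $K$ and preserves the norms and the dimension of the span. For LR-iTT-F it multiplies $r_1,\dots,r_{d-1}$ by $K$. The same holds for LR-iTT-R if every enrichment in the original run retains exactly one column.*
3. *Suppose $\|A^k\|\le1$. Let $Z$ be a coordinate tensor that uses a new index in modes $1$ and $d$. Present $Z$ first, and then the tensors $A^k+(1-\|A^k\|^2)^{1/2}Z$. All snapshots now have norm one, and every $r_i$ increases by one.*

Proof: In part 1, the spaces generated by different streams are orthogonal, so they do not affect each other's residuals. Different streams also have different sample indices.

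In part 2, induction shows that the residual at a mode $i<d$ is $R_i\otimes K^{-1/2}I_K$, which has the same norm as $R_i$. Under LR-iTT-R, the copies of the discarded columns remain weak and keep their total squared norm. The copies of the largest column are not weak. Thus $L_i$ becomes $L_i\otimes\mathbb R^K$ under either rule. At mode $d$, the single residual column is tensored with a fixed unit vector.

In part 3, $Z$ is stored exactly. With block diagonal cores, it only adds a zero column to later residuals. □

**Remark 2.2 (Other conventions).** By part 3, our lower bounds without rounding also hold for tolerances relative to the snapshot norm, with $m$ and $s$ increased by one. One may also store the first snapshot exactly, as suggested in [1]. All our lower bounds then hold after an unrelated rank-one snapshot of norm $2\epsilon$ is put in front, using part 1. This increases $m$ by one.

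## 3. An a priori rank bound

We first show that every appended vector captures a definite part of the snapshot, on average.

**Lemma 3.1 (Gain from enrichment).** *If any of the three methods appends $p$ vectors at mode $i$ while processing $A^k$, then $p\le s$ and*
$$\|(\Pi_i^k-\Pi_i^{k-1})A^k\|^2\ge\frac{p\,\epsilon^2}{2s}.$$

Proof: Let $p\ge1$. Define the weights of $R_i$ to be its squared column norms for LR-iTT, and its squared singular values for TT-ICE. There are at most $s$ weights, and their sum exceeds $\epsilon^2$. At least $p$ are retained, and no retained weight is smaller than a discarded one. The left-hand side is at least the sum of the retained weights.

If this sum is at least $\epsilon^2/2$, the claim follows. Otherwise the discarded weights sum to more than $\epsilon^2/2$. One of them then exceeds $\epsilon^2/(2s)$, and so does every retained weight. □

The resulting bound allows the snapshots to deviate slightly from a common subspace.

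**Theorem 3.2.** *Suppose that all snapshots have norm at most one, have TT ranks at most $s$, and lie within distance $\epsilon/\sqrt{8s}$ of an $m$-dimensional space $M$. Then each of the three methods satisfies*
$$r_i\le25\,i\,m\,s\,\log\Big(1+\frac1{i\epsilon^2}\Big),\qquad i=1,\dots,d.$$

Proof: Fix $i$ and consider the quadratic forms
$$G^k(x)=\|(I-\Pi_i^k)x\|^2+i\epsilon^2\|x\|^2,\qquad x\in M.$$
They decrease with $k$. Since $G^0=(1+i\epsilon^2)I$ and $G^k\succeq i\epsilon^2I$, the total decrease of $\log\det G^k$ is at most $m\log(1+1/(i\epsilon^2))$.

Suppose that step $k$ appends $p\ge1$ vectors at mode $i$, and put $x=P_MA^k$. Lemma 3.1, (2.1) and the triangle inequality give
$$G^{k-1}(x)-G^k(x)=\|(\Pi_i^k-\Pi_i^{k-1})x\|^2\ge\frac{p\epsilon^2}{8s},$$
$$G^k(x)\le(\sqrt i+8^{-1/2})^2\epsilon^2+i\epsilon^2\le3i\epsilon^2.$$
All generalized eigenvalues of the pair $(G^{k-1},G^k)$ are at least one, so their product is at least the largest of them. Hence
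$$\log\frac{\det G^{k-1}}{\det G^k}\ge\log\frac{G^{k-1}(x)}{G^k(x)}\ge\log\Big(1+\frac p{24is}\Big)\ge\frac p{25is},$$
where the last step uses $p\le s$. Summing over $k$ proves the theorem. □

## 4. Rank growth under reduced enrichment

This section concerns LR-iTT-R and TT-ICE. We set
$$\beta=\alpha^2/8,$$
with $\alpha=1$ for TT-ICE. The basic streams consist of increasing multiples of one unit tensor $A$. To *present $A$ at threshold $\tau$* means to process the snapshot $\epsilon\tau^{-1/2}A$.

### 4.1. Tensors generated by Markov chains

We use the familiar matrix product form of the square root of a Markov distribution. Let $a_0,a_1,\dots,a_d$ be a Markov chain on $\mathbb Z_n$ with transition probabilities $T_i(a,a')$ and with $a_0=a_d=0$. Define $A\in\mathbb R^{n\times\cdots\times n}$ by the cores
$$\mathcal V_i(a,\nu,a')=\begin{cases}\sqrt{T_i(a,a')},&\nu=a'-a,\\0,&\text{otherwise.}\end{cases}$$
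The pair $(\nu,a')$ determines $a$, so all cores are right-orthogonal. Thus $\|A\|=1$, and the TT ranks are at most $n$.

We identify a multi-index $(\nu_1,\dots,\nu_i)$ with its path of partial sums $u=(a_1,\dots,a_i)$, and we ignore paths of probability zero. For a set $B$ of paths of length $i$, put
$$f_B=\sum_{u\in B}\sqrt{\Pr(u)}\,e_u .$$

Suppose that each $L_i$ is spanned by vectors $f_B$, where the sets $B$ are disjoint and the paths in each set share their last state. This holds for the empty basis. We call these sets *blocks* and their paths *accepted*. The empty path also counts as accepted.

A path of length $i$ is *pending* if it is not accepted but its prefix of length $i-1$ is. The *load* $q_i(a)$ is the total probability of the pending paths of length $i$ that end in state $a$.

**Lemma 4.1 (Load dynamics).** *Present $A$ at threshold $\tau$, and consider the loads when the sweep reaches mode $i$.*

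1. *If $\sum_aq_i(a)<\tau$, then $L_i$ is unchanged.*
2. *Suppose $q_i(a)>\tau$ and $\sum_{a'\ne a}q_i(a')<\min\{\tau,\alpha^2q_i(a)\}$. Then both methods accept exactly one new block, consisting of all pending paths that end in $a$. This clears $q_i(a)$ and, if $i<d$, adds $q_i(a)T_{i+1}(a,a')$ to each $q_{i+1}(a')$.*

Proof: Apart from the factor $\epsilon\tau^{-1/2}$, column $a$ of $X_i$ is $f_S$, where $S$ contains all paths of length $i$ that end in $a$. A block $B$ satisfies $\langle f_B,f_S\rangle=\|f_B\|^2$ if it ends in $a$, and $\langle f_B,f_S\rangle=0$ otherwise. Hence $P_{L_i}$ restricts $f_S$ to the accepted paths. Likewise, $P_{L_{i-1}}\otimes I$ restricts it to the paths with an accepted prefix.

Column $a$ of $R_i$ is therefore the restriction to the pending paths that end in $a$. These columns are orthogonal and have squared norms $\epsilon^2q_i(a)/\tau$. Their norms are also the singular values of $R_i$. Both statements now follow from the enrichment rules. □

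To deal with rounding, we call a run *regular* if its thresholds $\tau_1>\tau_2>\cdots$ decrease, every mode falls under one of the two cases of Lemma 4.1, and the following conditions hold.

- **(R1)** There are maps $\pi_i$ such that whenever state $a$ is accepted at a mode $i<d$, state $\pi_i(a)$ is accepted at mode $i+1$ in the same step. Iterating these maps defines the *principal continuation* of a block.
- **(R2)** For every block accepted at step $k$, the probability that the chain follows a path of the block and then its principal continuation is at least $\tau_{k-1}/(6d)$. Here $\tau_0=\tau_1$.

**Lemma 4.2 (Persistence under rounding).** *After every step of a regular run, each unfolding $\psi_{\langle i\rangle}$ has column space $L_i$, and its nonzero singular values are at least $\epsilon/\sqrt{24d}$. If $\sum_k\|A^k\|^2\le1$ and $\epsilon_{\rm tt}\le\epsilon/5$, then absolute or relative rounding after any steps changes neither $\psi$ nor the spaces $L_i$.*

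Proof: See Appendix A. □

### 4.2. Full rank from a single tensor

Our first construction makes the methods count in binary. A *counter of mass $g$* occupies modes $1,\dots,h$. With probability $g$, the states $a_1,\dots,a_h$ are independent bits with odds
$$\Pr(a_l=1):\Pr(a_l=0)=\beta^{2^{h-l}}:1.$$
With the remaining probability, none of them is $0$ or $1$.

Give a binary word $u$ of length at most $h$ the value $v(u)=\sum_lu_l2^{h-l}$. The word of length $h$ and value $j$ has probability
$$g_j=g_0\beta^j,\qquad\text{where }(1-\beta)g\le g_0\le g.$$
Summing over completions shows that every binary word satisfies
$$g_{v(u)}\le\Pr(u)<2g_{v(u)}.\tag{4.1}$$

**Lemma 4.3 (Binary counter).** *Suppose that no nonempty binary word is accepted, and that modes $1,\dots,h$ have no other pending paths than binary words. Present $A$ at thresholds $5\beta g_j$ for $j=0,\dots,2^h-1$. After step $j$, the accepted binary words of length at most $h$ are exactly those of value at most $j$. Each of the first $h$ modes then has total load less than $2\beta g_j$.*

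Proof: We use induction on $j$ and, within a step, on the mode $l$. A word $uc$ with last bit $c$ that is pending at mode $l$ satisfies
$$v(u)\le j\le v(uc)<v(u)+2^{h-l+1}.$$
Thus $u$ is the prefix of length $l-1$ of the binary expansion of $j$. Only $u0$ and $u1$ can be pending, and they end in different states. Only $u1$ can have value greater than $j$.

By (4.1), a word of value $j$ has probability at least $g_j>5\beta g_j$. A word of larger value has probability less than $2\beta g_j$, which is below both $5\beta g_j$ and $\alpha^2g_j$. By Lemma 4.1, the pending word of value $j$ is accepted if there is one, and no other word is. □

**Theorem 4.4.** *Let $d\ge2$ and $\epsilon^2\le\beta^{2^{d-1}}$. There is a tensor $A\in\mathbb R^{2\times\cdots\times2}$ with TT ranks at most two, and a stream of its multiples with $\sum_k\|A^k\|^2\le1$, on which LR-iTT-R and TT-ICE produce*
$$r_i=2^i\quad(1\le i<d),\qquad r_d=2^{d-1}.$$
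*The same ranks result if rounding with $\epsilon_{\rm tt}\le\epsilon/5$ is applied after any steps. On this stream LR-iTT-F produces $r_i\le2$ and $r_d=1$.*

Proof: Take $n=2$ and a counter of mass one with $h=d-1$. By Lemma 4.3, every word is eventually accepted as a block of its own. At step $j$, the load $g_j$ reaches mode $d$ and is accepted there. This gives the stated ranks. Moreover,
$$\sum_k\|A^k\|^2=\sum_{j<2^h}\frac{\epsilon^2}{5\beta g_j}\le\frac{\epsilon^2\beta^{-2^h}}{5(1-\beta)^2}\le1.$$

Condition (R1) holds with $\pi_i\equiv0$. The probability in (R2) is $g_j$, and the preceding threshold is at most $5g_j$. The run is therefore regular, and Lemma 4.2 applies.

Finally, the first snapshot has norm greater than $\epsilon$. LR-iTT-F stores it exactly, and all later residuals vanish. □

Reduced enrichment can thus be exponentially worse than full enrichment. By Theorem 3.2, exponential ranks for bounded $m$ and $s$ require a doubly exponentially small tolerance.

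### 4.3. Sharpness at a prescribed tolerance

The counter creates one basis vector each time the threshold drops by a factor $\beta$. To match Theorem 3.2, we need about $d$ vectors for each such drop. For this purpose we add a *reservoir*, which hides a large load by spreading it evenly over many modes. Each step of the counter flushes most of this load and leaves a smaller copy of the same even profile. Part of the flushed load settles in a *delivery zone*, from which it is collected one mode at a time.

**Theorem 4.5.** *Let $d\ge4$, $b=\lfloor d/4\rfloor$, $h=d-2b-1$, and $1\le J\le2^h$. There is a tensor $A\in\mathbb R^{3\times\cdots\times3}$ with TT ranks at most three, and a stream of its multiples with*
$$\sum_k\|A^k\|^2\le\tfrac14\,d^2\epsilon^2\beta^{-J-1},$$
*on which LR-iTT-R and TT-ICE have a regular run and produce*
$$r_{h+b+l}=1+J(l+1)\quad(0\le l\le b),\qquad r_d=1+J(b+1)>Jd/4.$$

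Proof: Write the states as $0,1,*$. Set
$$g=\frac\beta{b+1},\qquad C_l=1+l(1-\beta),\qquad\omega_x=\beta\Big(3+\frac xb\Big)\quad(0\le x\le b).$$
Then $3\beta\le\omega_x\le4\beta$ and $C_b-\sum_{l=1}^b\omega_l\ge1+b(1-5\beta)\ge1$.

**(a) The chain.** Modes $1,\dots,h$ form a counter of mass $g$. With probability $1-g$, the chain is in state $*$ at all of these modes. In the next $2b$ modes the state is kept, except for the following transitions.

- At reservoir mode $h+l$, $1\le l\le b$, a state $a\in\{0,1\}$ changes to $1-a$ with probability $\beta/C_{l-1}$. The state $*$ changes to $0$ with probability $g_0/(1-g-(l-1)g_0)$.
- At delivery mode $h+b+l$, $1\le l\le b$, a state $a\in\{0,1\}$ changes to $*$ with probability $\omega_l/(C_b-\omega_1-\cdots-\omega_{l-1})$.

At mode $d$, every state changes to $0$.

**(b) Filling the reservoir.** Present $A$ at threshold $2g$. The path that stays in $*$ until the last mode has probability $1-g-bg_0\ge1-\beta$. At each mode, the other loads total at most $g$. By Lemma 4.1, exactly this path is accepted, and all ranks become one. The hypotheses of Lemma 4.3 now hold, and so does the following invariant with $j=0$.

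> $(\mathrm I_j)$ The only load at each reservoir mode is $g_j$, in state $j\bmod2$. All later modes have zero load.

We now perform rounds $j=0,\dots,J-1$, each consisting of steps (c) and (d).

**(c) Flushing the reservoir.** Present $A$ at threshold $5\beta g_j$. By Lemma 4.3, mode $h$ accepts the word of value $j$. This word has probability $g_j$ and ends in the state $a=j\bmod2$.

Suppose that mode $h+l-1$ accepts the load $C_{l-1}g_j$ in state $a$, as is the case for $l=1$. By $(\mathrm I_j)$, the loads at mode $h+l$ become
$$q_{h+l}(a)=g_j+(C_{l-1}-\beta)g_j=C_lg_j,\qquad q_{h+l}(1-a)=\beta g_j=g_{j+1}.$$
By Lemma 4.1, the first load is accepted and the second remains. By induction on $l$, the reservoir reaches the state required by $(\mathrm I_{j+1})$ and passes on the load $C_bg_j$.

At the $l$-th delivery mode, the load in state $*$ is $\omega_lg_j\le4\beta g_j$. The load in state $a$ is $(C_b-\omega_1-\cdots-\omega_l)g_j\ge g_j$. Again only state $a$ is accepted, and mode $d$ accepts the load that reaches it. This step adds one to each of $r_h,\dots,r_d$.

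**(d) Emptying the delivery zone.** Present $A$ at the thresholds $\omega_{l-1/2}\,g_j$ for $l=b,b-1,\dots,1$. All of them exceed $3\beta g_j$, so the counter and the reservoir are unaffected.

At the threshold with index $l$, the earlier delivery modes have loads at most $\omega_{l-1}g_j$ and are not enriched. The $l$-th delivery mode accepts its load $\omega_lg_j$. The later modes are empty, so this load passes through them intact and is accepted at each. After these $b$ steps, $(\mathrm I_{j+1})$ holds.

Steps (c) and (d) together add $l+1$ to $r_{h+b+l}$ and $b+1$ to $r_d$. This proves the rank formulas.

**(e) Norms and regularity.** The thresholds decrease, and those of round $j$ are at least $3\beta g_j$. Since $g_0\ge(1-\beta)g$,
$$\sum_k\frac1{\tau_k}\le\frac{b+1}{2\beta}+\frac{(b+1)^2}{3(1-\beta)^2\beta^{J+1}}\le\frac{(b+1)^2}{\beta^{J+1}}.$$
The norm bound follows from $b+1\le d/2$.

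Condition (R1) holds with the following maps. At modes $i<h$ they send both bits to $0$ and fix $*$. At modes $h\le i<d-1$ they are the identity. At mode $d-1$ they send every state to $0$.

Condition (R2) is immediate in step (b). In step (d), the relevant probability is at least $3\beta g_j$, and the preceding threshold is at most $5\beta g_j$.

In step (c), the relevant probability is at least that of the path that spells $j$ and then stays in state $j\bmod2$ until the last mode. Since $\beta/C_{l-1}\le1/(l+1)$, this probability is at least
$$g_j\prod_{l=1}^b\Big(1-\frac1{l+1}\Big)\Big(1-\frac{4\beta b}{C_b}\Big)\ge\frac{3g_j}{7(b+1)}\ge\frac{6g_j}{7d}.$$
The preceding threshold is at most $4g_j$, so (R2) holds here too. □

**Corollary 4.6 (Sharpness).** *Let $d\ge4$, $m\ge1$, and*
$$\exp(-2^{d/2})\le\epsilon\le\frac\beta{md^2}.$$
*There is a stream in an $m$-dimensional space, with TT ranks at most three and $\sum_k\|A^k\|^2\le1$, on which LR-iTT-R and TT-ICE produce*
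$$r_{d-1}=r_d\ge\frac{d\,m\log(1/\epsilon)}{8\log(1/\beta)}.$$
*This remains true if rounding with $\epsilon_{\rm tt}\le\epsilon/5$ is applied after any steps.*

*For fixed $\alpha$ and every $s\ge3$, the worst case of $\max_ir_i$ for LR-iTT-R without rounding is $\Theta(dms\log(1/\epsilon))$. The worst case is taken over all mode sizes and all streams allowed in Theorem 3.2.*

Proof: Take $J=\lfloor\log(1/\epsilon)/\log(1/\beta)\rfloor$. Then $1\le J\le2^{d/2-1}\le2^h$ and $\epsilon^2\le\beta^{J+1}/(md^2)$. Combine $m$ copies of the stream in Theorem 4.5 by Lemma 2.1(1). The unfoldings are block diagonal, so the singular value bound of Lemma 4.2 and its consequence for rounding are preserved.

For the last statement, apply Lemma 2.1(2) with $K=\lfloor s/3\rfloor$, and use Theorem 3.2 for the upper bound. □

**Remark 4.7 (Storage).** For the rank-three stream of Corollary 4.6, the first $d$ cores of an exact representation have $O(dm^2)$ entries. The computed cores have
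$$\sum_{i=1}^dr_{i-1}n_ir_i\ge3m^2J^2\sum_{l=1}^bl(l+1)=\Omega\big(d^3m^2\log^2(1/\epsilon)\big)$$
entries, for fixed $\alpha$. The hypothesis of bounded computed ranks in the complexity analysis of [1] therefore cannot be replaced by bounded ranks of the data.

## 5. Rank growth under full enrichment

### 5.1. The exact worst case

Under full enrichment, an enrichment always continues to the last mode. We call the first mode enriched by a snapshot its *trigger*.

**Lemma 5.1 (Propagation).** *If $A^k$ has trigger $j$ under LR-iTT-F, then every mode $i\ge j$ is enriched, and $\Pi_i^kA^k=\Pi_{j-1}^kA^k$ for all $i\ge j$.*

Proof: Full enrichment at mode $i$ gives $\Pi_i^kA^k=\Pi_{i-1}^kA^k$. If $i<d$, the relations $\Pi_{i+1}^{k-1}\preceq\Pi_i^{k-1}\preceq\Pi_i^k$ imply
$$\|R_{i+1}\|=\|(\Pi_i^k-\Pi_{i+1}^{k-1})A^k\|\ge\|(\Pi_i^k-\Pi_i^{k-1})A^k\|=\|R_i\|>\epsilon.$$
The claim follows by induction on $i$. □

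**Theorem 5.2.** *If all snapshots lie in an $m$-dimensional space $M$ and have TT ranks at most $s$, then LR-iTT-F satisfies, for every $\epsilon$,*
$$r_i\le s\binom{i+m-1}{i}\quad(i<d),\qquad r_d\le\binom{d+m-1}{d}.$$
*Conversely, there is a stream of multiples of $m$ rank-one tensors in $\mathbb R^{m\times\cdots\times m}$ on which all three methods produce $r_i=\binom{i+m-1}{i}$ for every $i$. Its snapshots have norm at most one if $\epsilon$ is sufficiently small in terms of $d$ and $m$.*

Proof: *Upper bound.* Fix $i$ and define
$$\kappa_l=\dim\big(M\cap\ker(\Pi_{l-1}-\Pi_i)\big),\qquad l=1,\dots,i.$$
The projectors $\Pi_{l-1}-\Pi_i$ decrease with $l$, so $\kappa_1\le\cdots\le\kappa_i\le m$. Initially $\kappa=(0,m,\dots,m)$. Only snapshots with a trigger $j\le i$ change $\kappa$ or $r_i$.

Such a snapshot leaves $\Pi_0,\dots,\Pi_{j-1}$ unchanged and enlarges $\Pi_i$. The kernels with index $l\le j$ can therefore only grow. Before the update, the snapshot is outside the $j$-th kernel because $R_j\ne0$. After the update, it is inside by Lemma 5.1. Thus $\kappa$ increases strictly in lexicographic order.

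Every later value of $\kappa$ is a nondecreasing sequence of length $i$ in $\{1,\dots,m\}$, and there are $\binom{i+m-1}{i}$ such sequences. Each enrichment adds at most $s$ vectors, and exactly one if $i=d$.

*Lower bound.* We prove the following statement by induction on $d$. There are nonzero rank-one tensors $x^1,\dots,x^m$ and, for each $c\le m$, a finite stream $\mathcal S_c$ of multiples of $x^c,\dots,x^m$ with two properties:

- it begins with a multiple of $x^c$ of norm greater than $\epsilon$;
- started from the empty basis, it ends with $r_i=\binom{i+m-c}{i}$ for all $i$ and with $x^c,\dots,x^m\in L_d$.

For $d=1$, take $x^a=e_a$ and $\mathcal S_c=(2\epsilon e_c,\dots,2\epsilon e_m)$.

For the inductive step, use the tensors $z^a\otimes x^a$, where $z^a=\sum_{l\le a}\delta^le_l$ and $\delta>0$ is small. Fix $c$. Put $y^c=z^c$ and $y^p=\delta^pe_p$ for $p>c$. These vectors are orthogonal, and $z^a=y^c+\cdots+y^a$ for $a\ge c$.

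The new stream has phases $p=c,\dots,m$. Phase $p$ is $\mathcal S_p$, with each snapshot $\lambda x^a$ replaced by $z^a\otimes\lambda x^a/\|y^p\|$. Its first snapshot adds $y^p$ to $L_1$. Its other snapshots have first-mode residuals of norm $O(\delta)$. There are finitely many snapshots, so for small $\delta$ none of these enriches $L_1$.

After projection in the first mode, a snapshot of phase $p$ equals
$$\sum_{q=c}^{p-1}\frac{y^q}{\|y^p\|}\otimes\lambda x^a+\frac{y^p}{\|y^p\|}\otimes\lambda x^a.$$
The terms with $q<p$ are represented exactly as a result of the earlier phases. The remaining modes therefore repeat the run of $\mathcal S_p$, tensored with $y^p$. At the end,
$$r_{i+1}=\sum_{p=c}^m\binom{i+m-p}{i}=\binom{i+1+m-c}{i+1},\qquad0\le i\le d,$$
and $z^a\otimes x^a=\sum_{q=c}^ay^q\otimes x^a$ lies in $L_{d+1}$ for every $a\ge c$. This completes the induction.

Take $c=1$. Scaling the snapshots and $\epsilon$ by a common factor does not change the run, which gives the claim about norms. □

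For example, multiples of $d$ rank-one tensors can produce a reduced space of dimension $\binom{2d-1}{d}$.

### 5.2. A prescribed tolerance

Let $w_1,\dots,w_h>0$ have sum less than one. The unit rank-one tensor
$$y=\bigotimes_{l=1}^h(\cos\theta_l\,e_1+\sin\theta_l\,e_2)$$
has *profile* $w$ if $\sin^2\theta_l\prod_{q<l}\cos^2\theta_q=w_l$ for all $l$. Such angles can be chosen successively.

Let $y_l$ be the restriction of $y$ to the multi-indices whose first entry different from $1$ is in position $l$. Then $\|y_l\|^2=w_l$. We obtain an orthogonal decomposition $y=y_0+y_1+\cdots+y_h$, where $y_0$ is a multiple of $e=e_1^{\otimes h}$.

**Lemma 5.3.** *Suppose that $e$ is stored first and that only multiples of $y$ follow. At every time there is a $q$, initially equal to $h$, such that*
$$\Pi_iy=y-\sum_{l=1}^{\min(i,q)}y_l,\qquad i=1,\dots,h.$$
*When $y$ is presented at threshold $\tau$, its trigger is the first $l\le q$ with $w_l>\tau$, if there is one. In that case $r_l,\dots,r_h$ each increase by one, $L_h$ gains the vector $y_l+\cdots+y_q$, and $q$ becomes $l-1$.*

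Proof: The formula holds after $e$ is stored. It shows that, until the trigger is reached, the residual of $y$ at mode $i$ is $y_i$ for $i\le q$ and zero for $i>q$. This identifies the trigger. Lemma 5.1 then gives the formula with $q=l-1$. The vector appended to $L_h$ is the difference between the new and old values of $\Pi_hy$. □

**Theorem 5.4.** *Let $1\le J\le d/2$ and $\epsilon^2\le(16J)^{-J}/(8d)$. There is a stream of multiples of three rank-one tensors in $\mathbb R^{2\times\cdots\times2}$, with norms at most one, on which all three methods produce*
$$r_d>r_{d-1}\ge(J+1)d/2.$$

Proof: Put
$$p=\Big\lfloor\frac d{2J}\Big\rfloor,\qquad h=pJ,\qquad b=d-h,\qquad\gamma=\frac p{4b},\qquad g_j=\frac{\gamma^{j-1}}{8b}.$$
Then $b\ge d/2$ and $1/(16J)\le\gamma\le1/4$.

Divide the first $h$ modes into $J$ groups of size $p$, numbered from the right. Let $y$ have profile $g_j$ throughout group $j$; the sum of this profile is at most $1/6$. Let $v_0=y_0$, and let $v_j$ be the sum of the $y_l$ in group $j$. These tensors are orthogonal and satisfy
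$$\|v_j\|^2\ge4b\,g_{j+1},\qquad0\le j\le J.$$
On the last $b$ modes, let $e'=e_1^{\otimes b}$, and let $x$ have profile $w'_l=(b+l)/(4b^2)$.

The stream has rounds $j=0,\dots,J$. Round $0$ begins with $e\otimes e'$. Round $j\ge1$ begins with $y\otimes e'$ at threshold $2g_{j+1}$, which lies strictly between $g_{j+1}$ and $g_j$. By Lemmas 5.1 and 5.3, the first step of round $j$ adds $v_j\otimes e_1^{\otimes l}$ to $L_{h+l}$ for $0\le l\le b$.

The round continues with $y\otimes x$ at the thresholds $\|v_j\|^2w'_{l-1/2}$ for $l=b,\dots,1$. These exceed $g_{j+1}$, so the first $h$ modes are not enriched. They project the tensor to $(v_0+\cdots+v_j)\otimes x$. By induction, the terms $v_q\otimes x$ with $q<j$ already lie in $L_d$.

Lemma 5.3 therefore applies to the last $b$ modes of $v_j\otimes x$. The triggers are $h+b,\dots,h+1$ in this order, and afterwards $v_j\otimes x\in L_d$. Each round adds $l+1$ to $r_{h+l}$, so
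$$r_{d-1}=(J+1)b,\qquad r_d=(J+1)(b+1).$$
All thresholds are at least $g_{J+1}\ge\epsilon^2$, so all snapshots have norm at most one. □

**Corollary 5.5.** *Let $d\ge2$, $m\ge3$, $s\ge1$ and $e^{-d}\le\epsilon\le1/(8d)$. There is a stream in an $m$-dimensional space, with norms at most one and TT ranks at most $s$, on which LR-iTT-F produces*
$$\max_ir_i=\Omega\Big(\frac{d\,m\,s\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$

Proof: Take the largest $J$ with $(16J)^{-J}\ge\epsilon$. It has order $\log(1/\epsilon)/\log\log(1/\epsilon)$ and satisfies the hypotheses of Theorem 5.4. Apply Lemma 2.1 with $\lfloor m/3\rfloor$ copies and $K=s$. □

**Remark 5.6 (The role of the per-core test).** The growth in Sections 4 and 5 is not forced by the streaming setting. Consider the usual reduced basis test on the whole snapshot. If $\|A^k-\Pi_d^{k-1}A^k\|\le\sqrt d\,\epsilon$, enrich nothing. Otherwise perform the sweep of LR-iTT-F with tolerance zero. This has the same error bound. The selected snapshots are stored exactly and are therefore linearly independent. For data in an $m$-dimensional space, it follows that $r_d\le m$ and $r_i\le ms$.

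## 6. Conclusions

Testing residuals one core at a time can inflate the ranks by a factor of order $d\log(1/\epsilon)$ over the bound $ms$, and by no more. In the stated range of tolerances, LR-iTT-R and TT-ICE lose this factor on rank-three snapshots, and rounding at tolerance up to $\epsilon/5$ does not recover it. Full enrichment obeys an additional bound that is independent of $\epsilon$, and its worst-case reduced dimension is exactly $\binom{d+m-1}{d}$.

We have not closed the $\log\log(1/\epsilon)$ gap for LR-iTT-F, nor decided whether the factor $s$ is necessary for TT-ICE. The heuristic variant TT-ICE\* is not covered. Our examples are worst cases for large $d$, and they are compatible with the good performance reported in [1] for radiative transfer data of order four.

## Appendix A. Proof of Lemma 4.2

Fix a mode $i$ and a time in the run, and write $t_k=\epsilon\tau_k^{-1/2}$. Let $a$ be the last state of some block at mode $i$, and let $\sigma_a$ be the conditional probability of its principal continuation. Let $c_{k,a}$ be the column of $\psi_{\langle i\rangle}$ indexed by sample $k$ and by the increments of this continuation. Set $c_{0,a}=0$.

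Since $a_d=0$, this column is supported on paths that end in $a$ at mode $i$. By (R1), such a path is accepted in the same step as its extension by the principal continuation. The $k$-th slice of $\psi$ is $t_k$ times the restriction of $A$ to the full paths accepted by step $k$. Hence
$$c_{k,a}=t_k\sqrt{\sigma_a}\sum_Bf_B,$$
where $B$ runs over the blocks at mode $i$ that end in $a$ and are accepted by step $k$.

If such a block $B$ is accepted at step $k$, then
$$\sqrt{\sigma_a}\,f_B=\frac{c_{k,a}}{t_k}-\frac{c_{k-1,a}}{t_{k-1}}.$$
Condition (R2) states that $\sigma_a\|f_B\|^2t_{k-1}^2\ge\epsilon^2/(6d)$. Since $t_k\ge t_{k-1}$, every $v\in L_i$ satisfies
$$\Big\langle v,\frac{f_B}{\|f_B\|}\Big\rangle^2\le\frac{12d}{\epsilon^2}\big(\langle v,c_{k,a}\rangle^2+\langle v,c_{k-1,a}\rangle^2\big).$$

The normalized vectors $f_B$ form an orthonormal basis of $L_i$. When we sum over the blocks, each column appears at most twice. Therefore
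$$\|v\|^2\le\frac{24d}{\epsilon^2}\,\|v^T\psi_{\langle i\rangle}\|^2.$$
All columns of $\psi_{\langle i\rangle}$ lie in $L_i$, which proves the first assertion.

If $\sum_k\|A^k\|^2\le1$, then $\|\psi\|\le1$. Either form of rounding can then discard only singular values of size at most $\epsilon/(5\sqrt d)$, which is less than $\epsilon/\sqrt{24d}$. Thus $\psi$ is unchanged, and so are the column spaces $L_i$ of its unfoldings. Later updates depend only on these spaces. By induction on the steps, the runs with and without rounding agree. □
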